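# One-Job MapReduce k-means with Many Reducers: Trading Extra Centers for Reducer Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual way to choose k-means centers in one MapReduce job is to summarize each split and send all summaries to one reducer. With $n$ points on $m$ mappers, that reducer receives about $\nu=\min\{n,mk\}$ points, so some machine needs memory of order $\sqrt{nk}$. This paper determines how far many reducers can relieve this bottleneck. We consider Euclidean data with integer coordinates, allow shared randomness, and count output centers with multiplicity. We give a one-job algorithm that outputs at most $k+t$ centers, where each reducer receives $\tilde O(m+n^{\gamma}\nu\min\{1,k/(t+1)^2\})$ points. With probability 0.9, its cost is within a factor $O(\gamma^{-3}\log^3(2+k/(t+1)))$ of the optimum for $k$ centers. Thus $(1+\varepsilon)k$ centers give a constant approximation in one job, and a variant needs memory for only $\tilde O(n^{1/2+\gamma})$ points, for every $k$. Under mild restrictions on the parameters, the load is optimal up to $n^\gamma$ and logarithmic factors among algorithms that use polynomially many reducers and achieve a polynomial ratio with high probability. In particular, for such algorithms the $\sqrt{nk}$ barrier is unavoidable, up to logarithmic factors, when no extra center is allowed. Finally, with memory $n^\sigma$, non-integer $1/\sigma$ and points of $n^{o(1)}$ bits, exactly $\lfloor 1/\sigma\rfloor$ jobs are necessary and sufficient for a constant approximation with $(1+\varepsilon)k$ centers, when $2\le k\le n/8$ and $\varepsilon\le1/4$ is fixed.

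**Index Terms**—k-means; k-means++; MapReduce; Approximation; Lower bounds

## 1 Introduction

The k-means++ algorithm [2] is the standard way to initialize k-means, but each of its choices depends on the earlier ones. A direct MapReduce implementation therefore pays for new jobs at every step. Xu, Qu, Li, Min, Li and Liu [1] reduce the initialization to a single job. Each mapper selects $k$ weighted centers from its split, and one reducer runs weighted k-means++ on their union.

This design stops scaling when $k$ is large. If a split has $B$ points, there are $m=n/B$ mappers, and the reducer receives $\nu=\min\{n,mk\}$ points. For every $B$, either a mapper or the reducer must hold $\sqrt{nk}$ points. A job may have many reducers, but using them raises three difficulties. (1) A cluster may occur on every mapper, at slightly different positions, and should still produce only one center. (2) No mapper knows the scale at which nearby points belong together. (3) The reducers must respect a common budget of centers, although they cannot communicate.

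This paper shows that what many reducers can achieve is governed by the number $t$ of extra centers allowed. Under the conditions below, the optimal reducer load is essentially

$$m+\nu\theta,\qquad\text{where }\theta=\min\{1,\;k/(t+1)^2\}.$$

Up to $t\approx\sqrt k$, one reducer is nearly as good as many. Beyond that point the second term falls quadratically in $t$, and at $t=\varepsilon k$ the load is about $m$.

Our contributions are the following. They assume Euclidean data, shared randomness, and output centers counted with multiplicity.

- We give a one-job algorithm with at most $k+t$ centers and a load of $\tilde O(m+n^\gamma\nu\theta)$ points. With probability 0.9 its ratio is $O(\gamma^{-3}\log^3(2+k/(t+1)))$, which is constant for fixed $\gamma$ and $t=\lfloor\varepsilon k\rfloor$ (Theorem 1).
- We extend it to any constant number $p$ of jobs. For $(1+\varepsilon)k$ centers, memory for $\tilde O(n^{1/(p+1)+\gamma})$ points suffices for every $k$ (Theorem 2).
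- We prove that one job needs load $\tilde\Omega(m+\nu\theta)$, even on the line. The bound applies to algorithms with polynomially many reducers that achieve a polynomial ratio with high probability. It assumes $2\le k\le n/8$, $t\le(k-1)/2$ and $m,B\ge\log^4n$ (Corollary 1).
- We prove that the exponent $1/(p+1)$ is optimal for $2\le k\le n/8$ and fixed $\varepsilon\le1/4$. This gives the exact number of jobs at memory $n^\sigma$ when $1/\sigma$ is not an integer and a point has $n^{o(1)}$ bits (Corollary 2).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents and analyzes the one-job algorithm. Section 5 extends it to several jobs. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Clustering the union of local summaries goes back to Guha et al. [3]. Ailon et al. [4] and Xu et al. [1] combine it with k-means++. In one job, these methods send at least $k$ points from each sufficiently large split to a common machine. The sampling methods of Bahmani et al. [5] and Ene et al. [7] use several rounds and also collect at least $k$ points on one machine.

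Fully scalable algorithms allow memory $n^\sigma$ smaller than $k$. Bhaskara and Wijewardena [8] gave a bicriteria algorithm based on locality-sensitive hashing. Czumaj et al. [9] obtained a constant approximation with $(1+\varepsilon)k$ centers in a constant number of rounds. For exactly $k$ centers, Cohen-Addad et al. [10] obtained a constant approximation in $O(\log\log n\log\log\log n)$ rounds, and Czumaj et al. [11] recently reduced this to $O(1)$ rounds. These results bound the number of rounds up to constant factors. We determine the number itself for $(1+\varepsilon)k$ centers, and we show that extra centers matter when there is only one job.

Our algorithm uses several known ideas. Opening a point that has priority within a suitable radius comes from facility location [12], [13], and a parallel rule with random labels appears in [9]. The distance to the nearest point of higher priority is used in density-peak clustering [14]. Makarychev et al. [6] use exponential clocks for k-means++. Our keys are a form of consistent hashing [15], and randomly shifted grids were analyzed for that purpose by Filtser et al. [16]. What is new is that the mappers' messages do not depend on the unknown scale. The scale and the centers are then found in the same shuffle.

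On the lower-bound side, Chen et al. [17] proved that distributed k-means needs $\Omega(mk)$ bits in total. Woodruff and Zhang [18] proved related bounds for counting distinct elements. These results do not prevent the traffic from being spread over many reducers. Our first lower bound uses the gap-Hamming encoding of Indyk and Woodruff [19], together with hypercontractivity in the manner of [20]. Our second adapts the sensitivity argument of Cook et al. [22]. Roughgarden et al. [21] proved round lower bounds of a similar form for Boolean functions.

## 3 Preliminaries

We define the problem in Section 3.1, recall the tools we need in Section 3.2, and describe the model in Section 3.3.

### 3.1 Problem and Notation

The input $X$ is a multiset of $n$ points in $\{0,\dots,\Delta\}^d$. For a set $Y$ with weights $w_y$ and a set $C$ of centers, let

$$SSE(Y,C)=\sum_{y\in Y}w_y\min_{c\in C}\|y-c\|^2 .$$

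Let $OPT(Y)$ be the minimum over sets of $k$ centers in $\mathbb R^d$. Input points have weight one, and $OPT=OPT(X)$. An algorithm may output $k+t$ centers, where $0\le t\le k$, but is compared with $OPT$.

Put $\ell=\lceil\log_2(nd\Delta)\rceil$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$. The symbols $C_0,C_1,\dots$ denote sufficiently large constants.

### 3.2 k-means++ and Probabilistic Tools

k-means++ picks a uniformly random first center. It picks each later center with probability proportional to the squared distance from the centers already picked. We use four known facts.

**Fact 1** [6]. After $2k$ steps, the expected SSE of k-means++ is at most 15 times the optimum for $k$ centers.

**Fact 2** [23]. There is a random linear map $\pi$ into dimension $d'=\Theta(\log n)$ such that, with high probability, $\frac12\|x-y\|\le\|\pi x-\pi y\|\le\|x-y\|$ for all $x,y\in X\cup\{0\}$.

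**Fact 3** (Chernoff bound). A sum of independent variables in $[0,w]$ with mean at most $\mu$ exceeds $2\mu+wz$ with probability at most $e^{-z}$.

**Fact 4** (hypercontractivity [24]). Let $T_\rho$ be the noise operator on $\{\pm1\}^N$ with the uniform measure. Then $\|T_{1/\sqrt{b-1}}f\|_b\le\|f\|_2$ for $b\ge2$, and $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$.

### 3.3 The MapReduce Model

The input is divided arbitrarily among $m$ mappers, with $B=n/m$ points each. An algorithm with $p$ jobs has machines in layers $0,\dots,p$. Layer 0 consists of the mappers, and the other layers consist of reducers. In job $j$, each machine of layer $j-1$ sends bit strings to machines of layer $j$. A reducer knows who sent each message. All machines share a random seed, which supplies random hash functions and is not charged to memory. Local arithmetic is exact.

The output is the concatenation of the lists written by the last layer. A center written twice counts twice, since removing duplicates would take another shuffle.

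The *load* is the largest amount of data received by one reducer. The *memory* is the largest amount that one machine holds as input, receives or sends.

## 4 One-Job k-means and Theoretical Analysis

### 4.1 The Algorithm

As in [1], each mapper replaces its split by weighted k-means++ centers. We call these *items* and write $Y$ for the collection of all of them, so $|Y|\le2\nu$. Items from different mappers are distinct even if their positions coincide.

Item $y$ has a *clock* $E_y=\xi_y/w_y$. The $\xi_y$ are independent exponential variables of mean one, read from the seed using the item's identifier. An item with a smaller clock is *earlier*.

Ideally, we would select $y$ when no earlier item lies within distance $\sqrt{\lambda E_y}$, and tune $\lambda$ to meet the budget. Geometric keys let a single reducer perform this test approximately. A small sample of the keys, copied to every reducer, lets all reducers agree on $\lambda$.

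**Keys.** Fix $\gamma\in[1/\log_2n,\,1]$ and put

$$\Gamma=\Big(\frac{11d'}{\gamma\ln n}\Big)^{3/2},\qquad K=2(\Gamma+1),\qquad \Lambda=\lceil2n^\gamma\rceil .$$

Thus $K=O(\gamma^{-3/2})$. Level $j=0,\dots,J$ has radius $r_j=2^j/(2K)$, where $J=O(\ell)$ is the first index with $r_J\ge\Delta\sqrt d$. For each level, take $H=C_0\ell$ cubic grids in $\mathbb R^{d'}$ with cell diameter $\Gamma r_j$, shifted independently and uniformly. A *key* consists of a level, a grid and a cell. At level $j$ we define the following.

- Item $y$ *uses* a grid if the ball of radius $2r_j$ around $\pi y$ meets at most $\Lambda$ cells. In each grid that it uses, the *keys of $y$* are the cells meeting the ball of radius $r_j$ around $\pi y$.
- The *home key* of $y$ is the cell containing $\pi y$ in the first grid where the ball of radius $3r_j$ around $\pi y$ meets at most $\Lambda$ cells.

For $\lambda\ge0$, let $j(y,\lambda)$ be the least $j<J$ with $r_j^2>\lambda E_y$, or $J$ if there is none. A key is *open at $\lambda$* if, for the earliest item $y$ having that key, it is the home key of $y$ at level $j(y,\lambda)$.

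Each key is independently *marked* with probability $q=\min\{1,C_0\ell\theta\}$. It is also independently assigned to one of $R=\lceil1/q\rceil$ reducers, uniformly at random.

**Algorithm 1: Mapper phase**

*Input:* one split. *Output:* keyed records.

1. Run k-means++ for $2k$ steps, stopping early if the SSE becomes zero.
2. Make each center an item, weighted by the number of local points assigned to it.
3. For every key of a local item, form one record containing the key and the earliest local item having it.
4. Send the record to the reducer assigned to the key. If the key is marked, send it to all reducers.

**Algorithm 2: Reducer phase**

*Input:* keyed records. *Output:* a part of the center set.

1. For each key, keep the record with the earliest item.
2. Let $\hat N(\lambda)$ be $1/q$ times the number of marked keys open at $\lambda$.
3. Let $\hat\lambda$ be the least $\lambda\ge0$ with $\hat N(\lambda)\le k+t/2$.
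4. Output the item of every key that is assigned to this reducer and open at $\hat\lambda$.

**System Issues.** A record holds a key, an identifier, a weight and a point, so it has $\tilde O(d)$ bits. Clocks and home keys are recomputed from the seed. The cells meeting a ball can be listed by searching adjacent cells, and the search stops after $\Lambda+1$ of them. All local computations therefore take polynomial time. Every reducer sees all marked records, so all reducers compute the same $\hat\lambda$.

### 4.2 Theoretical Analysis

We first describe the selected set geometrically, then bound its size, and finally bound its cost. Table 1 lists the main symbols.

TABLE 1: Symbols and Definitions

| Symbol | Definition |
|---|---|
| $Y$, $\Phi$ | the set of items, and $OPT(Y)$ |
| $G$ | $(J+1)H\Lambda=\tilde O(n^\gamma)$ |
| $\tau$ | $\lfloor t/4\rfloor$ |
| $W(\lambda)$ | the earliest items of the keys open at $\lambda$ |
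| $D(y)$ | the distance from $y$ to its nearest earlier item; $\infty$ if there is none |

The keys open at $\lambda$ correspond one-to-one to the items of $W(\lambda)$. The algorithm outputs $W(\hat\lambda)$, each item once.

**Lemma 1.** With high probability, every item has a home key at every level $j$, and the following hold.

(a) If $\|x-y\|\le r_j$, then the home key of $x$ is a key of $y$.

(b) If the home key of $x$ is a key of $y$, then $\|x-y\|\le Kr_j$.

(c) A set of items of diameter at most $r_j$ has at most $H\Lambda$ keys of level $j$ in total.

*Proof:* Assume the event of Fact 2. Scale one grid to have unit side, so that the radius $3r_j$ becomes $3\sqrt{d'}/\Gamma$. Let $u$ be the center of a ball of this radius, relative to the grid. For any $\beta>0$, the number of cells that the ball meets is at most

$$e^{9\beta d'/\Gamma^2}\prod_{i=1}^{d'}\sum_{z\in\mathbb Z}e^{-\beta\,\mathrm{dist}(u_i,[z,z+1])^2}.$$

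Under the random shift the factors are independent, and each has mean at most $1+2/\sqrt\beta$. With $\beta=\Gamma^{4/3}$, the expected number of cells is at most $\exp(11d'\Gamma^{-2/3})=n^\gamma$. By Markov's inequality, each grid can serve as the home grid with probability at least $1/2$. A union bound shows that all home keys exist.

For (a), the ball of radius $2r_j$ around $\pi y$ lies in the ball of radius $3r_j$ around $\pi x$. Hence $y$ uses the home grid of $x$, and the cell of $\pi x$ is one of its keys.

For (b), we have $\|\pi x-\pi y\|\le(\Gamma+1)r_j$, and Fact 2 applies.

For (c), suppose that a member $y$ of the set uses a grid. All keys of the set in that grid meet the ball of radius $2r_j$ around $\pi y$, so there are at most $\Lambda$ of them. □

From now on we assume the event of Lemma 1. By (c), each item has at most $G$ keys.

**Lemma 2.** We have $SSE(Y,W(0))=0$. For every $\lambda>0$,

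$$\{y:D(y)^2>4K^2\lambda E_y\}\ \subseteq\ W(\lambda)\ \subseteq\ \{y:D(y)^2>\lambda E_y\}.\tag{1}$$

*Proof:* Let $j=j(y,\lambda)$. If $y\in W(\lambda)$, then $D(y)>r_j$ by Lemma 1(a). For $j<J$ this gives $D(y)^2>\lambda E_y$. For $j=J$ it gives $D(y)=\infty$.

If $y\notin W(\lambda)$, then $D(y)\le Kr_j$ by Lemma 1(b). For $j\ge1$ we have $r_j^2=4r_{j-1}^2\le4\lambda E_y$, as required. For $j=0$ we get $D(y)\le1/2$, so $D(y)=0$ because the coordinates are integers. This last case also shows that $W(0)$ contains the earliest item at every position. □

**Lemma 3.** With high probability, the following holds for all $\lambda_0\ge0$. There is a least $\hat\lambda\ge\lambda_0$ with $\hat N(\hat\lambda)\le k+t/2$, and $|W(\hat\lambda)|\le k+t$. If $\hat\lambda>\lambda_0$, then also $|W(\hat\lambda)|\ge k+\tau$.

*Proof:* Fix everything except the marks. The set of open keys is a right-continuous step function of $\lambda$. Its at most $nJ$ breakpoints are among the numbers $r_j^2/E_y$, which are almost surely distinct. Hence $|W(\lambda)|$ changes by at most one at a breakpoint. It equals 1 for large $\lambda$.

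For fixed $\lambda$, the variable $q\hat N(\lambda)$ is binomial with parameters $|W(\lambda)|$ and $q$. We claim that for all $\lambda$,

$$|W(\lambda)|\le k+t/4\ \Rightarrow\ \hat N(\lambda)\le k+t/2\ \Rightarrow\ |W(\lambda)|\le k+t .$$

This is immediate if $q=1$. Otherwise, by the multiplicative Chernoff bounds, each implication fails at a fixed $\lambda$ with probability $\exp(-\Omega(qt^2/k))=\exp(-\Omega(C_0\ell))$. A union bound over the steps proves the claim.

The claim gives the existence of $\hat\lambda$ and the upper bound. If $\hat\lambda>\lambda_0$, then $|W(\lambda)|\ge k+\tau+1$ just before $\hat\lambda$. Therefore $|W(\hat\lambda)|\ge k+\tau$. □

In the next three lemmas $Y$ is fixed, and probabilities refer to the clocks.

**Definition 1.** Fix an optimal partition of $Y$ into at most $k$ clusters, and let $c(y)$ be the centroid of the cluster of $y$. The *leader* $x_P$ of a cluster $P$ is its earliest item. Item $y$ is *far at $\lambda$* if $4\|y-c(y)\|^2>\lambda E_y$. Let $Z(\lambda)$ be the number of far items, and let $Q=\sup_{\lambda>0}\lambda Z(\lambda)$.

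**Lemma 4.** For every $\lambda>0$, the set $W(\lambda)$ contains at most $Z(\lambda)$ non-leaders. For $\beta\ge2e$, we have $\Pr[Q>4\beta\Phi]\le2e/\beta$.

*Proof:* Suppose that $x$ and $y$ lie in one cluster, neither is far, and $x$ is earlier. Then $\|x-y\|\le\sqrt{\lambda E_y}$, so $y\notin W(\lambda)$ by (1). Thus, among the items of a cluster that are not far, only the earliest can be selected. If it is not the leader, then the leader is far, and we charge it to the leader. Every other selected non-leader is far and is charged to itself. This proves the first statement.

If $\Phi=0$, then $Q=0$. Otherwise, $Z(\lambda)$ is nonincreasing in $\lambda$ and is a sum of independent indicators with mean at most $4\Phi/\lambda$. If $Q>4\beta\Phi$, then $Z(4\beta\Phi/z)\ge z$ for some integer $z\ge1$. For a given $z$, this has probability at most $(z/\beta)^z/z!\le(e/\beta)^z$. Summing over $z$ proves the second statement. □

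A rejected leader has a nearby earlier item, but that item may be rejected too. We therefore need to control chains of rejections.

**Definition 2.** The *chain* of $P$ starts at $y_0=x_P$. Its next item $y_{s+1}$ is the item nearest to $y_s$ among those earlier than $y_s$, with ties broken in a fixed order. The chain ends at the earliest item of $Y$. Let $w(P)$ be the weight of $P$, and put

$$A_P=w(P)\Big(\sum_s\sqrt{E_{y_s}}\Big)^2 .$$

**Lemma 5.** For every integer $h\ge1$, we have $\mathbb E[A_P^h]\le(16h^3)^h$.

*Proof:* Reveal $x_P$ and its clock, and call all items of $P$ examined. The variable $w(P)E_{y_0}$ is exponential with mean one.

Given $y_s$, scan the unexamined items in order of distance from $y_s$. Ask of each only whether its clock is below $E_{y_s}$. No previously examined item is earlier than $y_s$, so the first positive answer identifies $y_{s+1}$. Its clock is then an exponential variable conditioned to lie in $[0,E_{y_s}]$. This law has a decreasing density, so its $h$-th moment is at most $E_{y_s}^h/(h+1)\le E_{y_s}^h/2$. Reveal this clock and continue.

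Set $E_{y_s}=0$ after the chain ends. It follows that $\mathbb E[(w(P)E_{y_s})^h]\le h!\,2^{-s}$. By Minkowski's inequality,

$$\|\sqrt{A_P}\|_{2h}\le\sqrt h\sum_{s\ge0}2^{-s/(2h)}\le4h^{3/2}.\qquad\square$$

The variables $Q$ and $A_P$ do not depend on $\lambda$. This lets us handle a threshold chosen after the clocks are known.

**Lemma 6.** Let $h=\lceil\log_2(2+k/(\tau+1))\rceil$ and $0<\eta<1$. Outside an event of probability at most $\eta$,

$$SSE(Y,W(\lambda))=O(K^2h^3\eta^{-2})\,\Phi$$

holds simultaneously for all $\lambda>0$ such that $|W(\lambda)|\ge k+\tau$ or $\lambda\le Q/(2k)$.

*Proof:* Put $a=32h^3$ and define

$$\Psi=\sum_P\sum_{y\in P}w_y\|y-x_P\|^2,\qquad T=\sum_P\max\{A_P-a,0\}.$$

A leader is distributed in its cluster in proportion to weight, so $\mathbb E\Psi=2\Phi$. By Lemma 5,

$$\mathbb ET\le\sum_P\mathbb E[A_P^h]/a^{h-1}\le ka2^{-h}\le a(\tau+1).$$

By Markov's inequality and Lemma 4, with probability at least $1-\eta$ we have

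$$\Psi\le6\Phi/\eta,\qquad T\le3a(\tau+1)/\eta,\qquad Q\le24e\Phi/\eta.\tag{2}$$

Take $\lambda$ as in the statement, and let $u$ be the number of leaders outside $W(\lambda)$. Then

$$\lambda(u+\tau)\le Q.\tag{3}$$

Indeed, if $|W(\lambda)|\ge k+\tau$, then $W(\lambda)$ has at least $u+\tau$ non-leaders, and Lemma 4 applies. If $\lambda\le Q/(2k)$, we use $u+\tau\le2k$.

The chain of a rejected leader reaches $W(\lambda)$, since the earliest item of $Y$ is selected. By (1), each step before that has length at most $2K\sqrt{\lambda E_{y_s}}$. The inequality $\|x-z\|^2\le2\|x-y\|^2+2\|y-z\|^2$ now gives

$$SSE(Y,W(\lambda))\le2\Psi+8K^2\lambda\sum_{P:\,x_P\notin W(\lambda)}A_P .$$

If $u=0$, the sum is empty. If $u\ge1$, then (3) gives

$$\lambda\sum_{P:\,x_P\notin W(\lambda)}A_P\le\lambda(ua+T)\le Q\Big(a+\frac T{\tau+1}\Big).$$

Substituting (2) completes the proof. □

**Theorem 1.** Let $0\le t\le k$ and $1/\log_2n\le\gamma\le1$. With high probability, Algorithms 1 and 2 output a set $C$ of at most $k+t$ centers with a load of $\tilde O(m+n^\gamma\nu\theta)$ records. The expected total number of records sent is $\tilde O(n^\gamma\nu)$. For every $\eta\in(0,1)$, with probability at least $1-\eta-n^{-c}$,

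$$SSE(X,C)=O\Big(\gamma^{-3}\eta^{-3}\log^3\big(2+\tfrac k{t+1}\big)\Big)\,OPT .$$

*Proof:* Lemma 3 with $\lambda_0=0$ bounds the number of centers.

The mappers form at most $2\nu G$ records, and each key has at most $m$ of them. A given reducer receives each key independently with probability at most $q+1/R\le2q$. By Fact 3, every reducer receives at most $8q\nu G+O(m\ell)$ records with high probability. Each record is sent at most $1+qR\le3$ times in expectation.

Let $\Phi_0$ be the sum of the mappers' local SSE values. The local optima sum to at most $OPT$. By Fact 1, $\Phi_0\le30\,OPT/\eta$ with probability at least $1-\eta/2$. Moving each input point to its item gives

$$\Phi\le2\Phi_0+2\,OPT,\qquad SSE(X,C)\le2\Phi_0+2\,SSE(Y,C).$$

If $\hat\lambda=0$, then $SSE(Y,C)=0$ by Lemma 2. Otherwise $|C|\ge k+\tau$ by Lemma 3, and we apply Lemma 6 with $\eta/2$. Finally, $K^2=O(\gamma^{-3})$ and $\tau+1\ge(t+1)/4$. □

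## 5 Less Memory with Several Jobs

The term $m$ in Theorem 1 arises because every mapper may hold the same key. With several jobs, the earliest item of a key can be found in stages. The marked keys need more care, since there may be too many of them to store on one machine. We show that only a few are needed to choose the threshold.

Give a key of level $j<J$ the *score* $r_j^2/E_y$, where $y$ is its earliest item. Give keys of level $J$ the score $\infty$. Rank the keys by decreasing score, breaking ties in a fixed order. Every key open at $\lambda$ has score greater than $\lambda$.

**Lemma 7.** For $\lambda>0$, at most $(k+Z(\lambda))G$ keys have score greater than $\lambda$.

*Proof:* By Lemma 1(c), level $J$ has at most $H\Lambda$ keys. Consider a key of level $j<J$ with score greater than $\lambda$, and let $y$ be its earliest item. Either $y$ is far, or $\|y-c(y)\|\le\frac12\sqrt{\lambda E_y}<r_j/2$. These items are therefore covered by $k+Z(\lambda)$ sets of diameter at most $r_j$. Apply Lemma 1(c) and sum over the levels. □

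**Theorem 2.** For every constant $p\ge1$, there is a $p$-job algorithm with the guarantees of Theorem 1 on the number of centers and on the SSE. With high probability, each machine sends and receives

$$\tilde O\big(n^\gamma(\min\{B,k\}+m^{1/p}k\theta)\big)$$

records. For fixed $\varepsilon\in(0,1]$, $t=\lfloor\varepsilon k\rfloor$ and $B=\Theta(n^{1/(p+1)})$, this is $\tilde O(n^{1/(p+1)+\gamma})$.

*Proof:* Let $f=\lceil m^{1/p}\rceil$. Give the machines of each layer distinct addresses in $[f]^p$, and hash every key to a random address. The mappers form records as in Algorithm 1, at most $S=2G\min\{B,k\}$ each. Two flows of records run in the same $p$ jobs.

The first flow carries all keys. In job $j$, a record moves to the address obtained by replacing digit $j$ of its current address with digit $j$ of its key's address. The receiver keeps the earliest record of each key. A machine of layer $j$ draws on at most $f^j$ mappers. It receives each of their keys independently with probability $f^{-j}$, and gets at most $f$ records per key. By Fact 3, it receives at most $2S+O(f\ell)$ records with high probability. After job $p$, the earliest record of each key is at that key's address.

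The second flow carries marked keys. Put $M=\lceil6kGq+C_1\ell\rceil=\tilde O(n^\gamma k\theta)$. Each machine keeps its earliest record for each of its $M$ best-ranked marked keys, using the scores that it has seen. In job $j$, it sends this list to all $f$ addresses that agree with its own outside digit $j$. This costs at most $fM$ records per machine.

A locally computed score never exceeds the true score. Hence the earliest record of each of the globally best $M$ marked keys is never discarded. All machines of the last layer obtain exactly these records.

Let $\lambda_0$ be the score of the $M$-th marked key, or zero if fewer than $M$ keys are marked. By Fact 3, with high probability fewer than $M$ of the best $3kG$ keys are marked. Then for every $0<\lambda<\lambda_0$, more than $3kG$ keys have score greater than $\lambda$. Lemma 7 gives $Z(\lambda)>2k$ for these $\lambda$. Therefore

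$$\lambda_0\le Q/(2k).$$

Every final machine can evaluate $\hat N(\lambda)$ for $\lambda\ge\lambda_0$. It takes the least such $\hat\lambda$ with $\hat N(\hat\lambda)\le k+t/2$, and outputs the items of its open keys from the first flow. By Lemma 3, there are at most $k+t$ centers. Moreover, $\hat\lambda=0$, or $\hat\lambda\le Q/(2k)$, or $|W(\hat\lambda)|\ge k+\tau$. Lemmas 2 and 6 cover these cases, and the SSE bound follows as in Theorem 1.

For the last statement, note that $k\theta\le\varepsilon^{-2}$ and $m^{1/p}=\Theta(B)$. □

## 6 Lower Bounds

Both lower bounds use points on the line and allow unlimited local computation. Splits are padded to $B$ points with copies of the origin. Private randomness is treated as part of the seed.

### 6.1 The Load Needed to Respect the Budget

The idea is to plant a group of points close to the origin. They must all be output if the input has at most $k$ distinct positions. Most of them must be omitted if the remaining positions nearly exhaust the budget. A reducer with small load cannot tell which case holds.

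**Theorem 3.** Consider a one-job algorithm with $R$ reducers, and put $b=\lceil\log_2(100Rn)\rceil$. Let $k\le n/8$, $0\le t\le k$, $m\ge C_2b^3$, $\alpha\ge1$ and $\Delta\ge10k^{5/2}\sqrt\alpha$. Suppose that on every input, with probability at least $1-1/(100R)$, the algorithm has load at most $L$ bits and outputs at most $k+t$ centers with SSE at most $\alpha\,OPT$. Then

$$L+m=\Omega(\nu\theta/b^6).$$

*Proof:* **Parameters.** Put

$$g=\lceil16(t+1)^2/k\rceil,\qquad a=\max\{\lceil C_3b^3\rceil,\lceil k/B\rceil\}.$$

Then $1/g=\Theta(\theta)$ and $a=O(b^3k/\min\{B,k\})$. Taking $C_2$ large compared with $C_3$ ensures $a\le m/2$.

If $k/g<C_4ab^3$, then $\nu\theta=O(mb^6)$ and we are done. Otherwise choose a multiple $N$ of $2a$ in $[k/(8g),\,k/(4g)]$, and put

$$N'=N/a,\qquad s=\lceil\sqrt{Nb}\,\rceil,\qquad\kappa=40s/N .$$

Then $N\ge C_4ab^3/8$, $gs\ge t+1$, $21s\le N/2$ and $\kappa^2b\le6400b^2/N\le1$.

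**Instances.** A *main position* is a multiple of $\lceil4\sqrt{\alpha k^3}\rceil$. Reserve disjoint sets of $g$ nonzero main positions for the pairs in $[N]\times\{\pm1\}$. Reserve $F=k-1-g(3N/2+21s)\ge0$ further nonzero main positions as fillers. Let $V=\{1,\dots,20gs\}$, so that $|V|\le k/8$. All these positions lie in $[0,\Delta]$. A string $x\in\{\pm1\}^N$ is encoded by the positions reserved for the pairs $(j,x_j)$.

Divide $[N]$ into $a$ blocks of length $N'$, and form $a$ disjoint groups of $\lfloor m/(2a)\rfloor$ mappers. In each group, one uniformly random *active* mapper holds the encoding of the corresponding block of $x$. This takes $gN'\le B$ points. The mappers outside the groups hold the fillers, the set $V$, and the encoding of a second string $y$, in a fixed arrangement.

Let $\mathrm{Ham}$ denote Hamming distance. The number of occupied main positions, including the origin, is

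$$U=1+F+g\,(N+\mathrm{Ham}(x,y)).$$

Under $P_0$, the strings $x$ and $y$ are independent and uniform. Under $P_1$, the string $x$ is uniform, and each $y_j$ differs from $x_j$ independently with probability $(1+\kappa)/2$. In both cases, Hoeffding's inequality puts $\mathrm{Ham}(x,y)$ within $s$ of its mean, except with probability $2e^{-2b}\le1/(100R)$. Call such inputs typical.

**What the reducers must do.** Let $f_i\in[0,1]$ be the fraction of $V$ output by reducer $i$.

A typical input of $P_0$ has $U+|V|\le k$. Then $OPT=0$, and a successful run outputs all of $V$.

A typical input of $P_1$ has $k-2gs\le U\le k$, and hence $OPT\le k^3$. A successful run places a center within $\sqrt{\alpha k^3}$ of each occupied nonzero main position. These $U-1$ centers are distinct and lie outside $V$. At most $t+2gs+1\le0.15|V|$ outputs remain.

Since $\sum_if_i\le R$ always, we obtain

$$\sum_i\mathbb E_0f_i\ge0.98,\qquad\sum_i\mathbb E_1f_i\le0.17.\tag{4}$$

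**What one reducer learns.** Suppose that $L\le c_1mN/(ab^2)$ for a small constant $c_1$.

Consider an auxiliary input in which every mapper of every group holds an independent uniform string for its block, and the other mappers hold only padding. Call a seed good if, on this random input, the load is at most $L$ with probability at least $1/2$. By Markov's inequality, a seed is bad with probability at most $2/(100R)$.

Fix a good seed and a reducer. For each grouped mapper, take the length of its message to this reducer, capped at $N'$. On the auxiliary input these variables are independent. If their sum has mean $\mu$, its variance is at most $N'\mu$. Chebyshev's inequality gives $\mu\le L+\sqrt{2N'\mu}$, so $\mu\le2L+2N'$.

Each message is a function of $N'$ bits. Conditioning on its capped length shows that its entropy is at most its mean capped length plus $\log_2(N'+1)\le b$.

Return to $P_0$ and $P_1$, under which $x$ and the active mappers have the same joint law. Given the active mappers and their messages to this reducer, $x$ is uniform on a set $A$. Write its density as $2^{-I}$. The variable $I$ is a sum of $a$ independent terms in $[0,N']$, one per group. The mean of each term is the average message entropy in its group. Thus $\mathbb EI\le ab+8aL/m+2N'$.

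By Fact 3, except with probability $e^{-2b}$,

$$I\le2ab+16aL/m+6bN/a .$$

By the choice of $C_4$, $c_1$ and $C_3$, each of the three terms is an arbitrarily small constant multiple of $N/b^2$. We may therefore assume that $2\kappa^2bI\le1/40$.

**Comparing the two cases.** Under the same conditioning, the reducer's output is a function of $y$. Under $P_0$, the string $y$ is uniform. Under $P_1$, it has density $\psi(y)=(T_\kappa\varphi)(-y)$, where $\varphi=2^I\mathbf 1_A$. Put $\rho=\kappa\sqrt{b-1}$. Both parts of Fact 4 give

$$\|\psi-1\|_b^2\le\|T_\rho\varphi\|_2^2-1\le\|\varphi\|_{1+\rho^2}^2-1\le e^{2\kappa^2bI}-1\le\frac1{36}.$$

By Markov's inequality, $\psi\ge1/2$ outside a set of uniform measure $3^{-b}$. Averaging over the conditioning and the seed, we get

$$\mathbb E_1f_i\ge\frac12\Big(\mathbb E_0f_i-\frac2{100R}-e^{-2b}-3^{-b}\Big)\ge\frac12\,\mathbb E_0f_i-\frac{0.02}R .$$

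Summing over $i$ contradicts (4). Hence $L>c_1mN/(ab^2)=\Omega(\nu\theta/b^5)$. □

The conclusion does not depend on $\alpha$. By Markov's inequality, it therefore also covers algorithms that always respect their load and center limits and have a guarantee on the *expected* SSE, provided $\Delta$ is large enough.

### 6.2 The Load Needed to Remove Duplicates

If few mappers can influence a reducer, then a point held by two mappers is usually output twice. The proof must account for the fact that the absence of a message also carries information.

Fix the seed, a point $v$, and at most $B-1$ other points on each mapper. For $z\subseteq[m]$, consider the input in which exactly the mappers of $z$ also hold $v$. The *state* of a machine is its split or the messages that it receives. An element $u\notin z$ is *sensitive* for a machine at $z$ if the machine has different states on $z$ and $z\cup\{u\}$.

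Let $L\ge1$ and $m\ge2$. Call $z$ *0-good* if no reducer has more than $L$ senders on this input. Call $z$ *$j$-good* if, for every $0\le a\le m-|z|$, a uniformly random superset with $a$ more elements is $(j-1)$-good with probability at least $1-m^{-3}$. Taking $a=0$ shows that a $j$-good set is $(j-1)$-good.

**Lemma 8.** At a $j$-good set, each machine of layer $j$ has at most $(65L)^j$ sensitive elements.

*Proof:* The case $j=0$ is clear. For $j\ge1$, let $S=(65L)^{j-1}$, and fix a machine $\mathcal M$ of layer $j$ and a $j$-good set $z$. At most $LS$ elements are sensitive for the current senders of $\mathcal M$. Every other element $u$ that is sensitive for $\mathcal M$ makes some new machine $s(u)$ send to $\mathcal M$. Let $U$ be the set of these elements, and suppose that $|U|>64LS$.

Put $f=m-|z|\ge|U|$ and $a=\lfloor f/(8S)\rfloor\ge f/(16S)$. Choose a uniformly random set $A$ of $a$ elements outside $z$. Fix $u\in U$ and condition on $u\in A$. Add $u$ to $z$ first, and then add the rest of $A$ in random order. We bound three probabilities.

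- Each intermediate set is a uniform superset of $z$, conditioned on an event of probability at least $1/m$. So some intermediate set fails to be $(j-1)$-good with probability at most $a/m^2\le1/8$.
- Some step taken from a $(j-1)$-good intermediate set changes the state of $s(u)$ with probability at most $aS/(f-a)\le1/7$.
- At most $S$ elements $u'\in U$ have $s(u')=s(u)$. So $A$ contains another such element with probability at most $Sa/f\le1/8$.

With probability at least $1/2$, none of these events occurs. Then $s(u)$ sends to $\mathcal M$ on $z\cup A$, and it differs from $s(u')$ for all other $u'\in A\cap U$. The expected number of $u\in A\cap U$ with these two properties is at least $|U|a/(2f)>2L$.

However, this number is at most $L$ when $z\cup A$ is 0-good, and at most $m$ always. Its mean is therefore at most $L+m^{-2}$, a contradiction. □

**Theorem 4.** Let $2\le k\le n/8$, $t\le(k-1)/2$, $m\ge2$, $B\ge C_5\log n$ and $\Delta\ge1000k^2$. Suppose that on every input a $p$-job algorithm outputs at most $k+t$ centers within a finite factor of $OPT$ with probability at least 0.9. Suppose also that its load exceeds $L\ge1$ bits with probability at most $m^{-5p}/1000$. Then

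$$(65L)^p\ge(m-1)/40 .$$

*Proof:* Choose $v_1,\dots,v_{k-1}$ independently and uniformly from disjoint intervals of $1000k$ positive integers. Give each of them to an independent uniform pair of distinct mappers. A mapper receives at most $B/4$ points in expectation. By Fact 3, except with probability 0.001, every mapper receives at most $B-1$ points.

After padding there are $k$ distinct positions, so $OPT=0$. A successful run outputs every position, and so it repeats at most $t\le(k-1)/2$ of them. Hence there is an index $e$ such that $v=v_e$ is output twice with probability at most 0.6.

Let $i,i'$ be the holders of $v$. Keep the other points fixed, and consider the inputs $z=\emptyset$, $\{i\}$ and $\{i'\}$.

Let $\beta_j$ be the largest probability, over all sizes, that a uniform set of that size is not $j$-good. This probability includes the seed. Markov's inequality gives $\beta_j\le(m+1)m^3\beta_{j-1}\le m^5\beta_{j-1}$, so $\beta_p\le0.001$. Thus all three sets are $p$-good, except with probability 0.003.

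The run on $\emptyset$ is independent of $v$, so it outputs $v$ with probability at most $0.1+0.002$. The runs on $\{i\}$ and $\{i'\}$ both output $v$, except with probability 0.2. Let $\mathcal M(i)$ and $\mathcal M(i')$ be the first reducers that do so in these two runs. All the favorable events listed so far hold together with probability at least 0.694.

Put $S=(65L)^p$. By Lemma 8, each of the following occurs together with the favorable events with probability at most $S/(m-1)$.

- $\mathcal M(i')=\mathcal M(i)$, which makes $i'$ sensitive for $\mathcal M(i)$ at $\emptyset$.
- $i'$ is sensitive for $\mathcal M(i)$ at $\{i\}$.
- $i$ is sensitive for $\mathcal M(i')$ at $\{i'\}$.

If none occurs, two different reducers output $v$ on the true input $\{i,i'\}$. Therefore $0.694-3S/(m-1)\le0.6$, which proves the theorem. □

### 6.3 Comparison with the Upper Bounds

**Corollary 1.** Let $2\le k\le n/8$, $t\le(k-1)/2$ and $m,B\ge\log^4n$. Consider one-job algorithms on the line with polynomially many reducers. Require that, with high probability, they respect their load and output at most $k+t$ centers with a ratio polynomial in $n$. For $\Delta$ a sufficiently large polynomial in $n$, the optimal load is

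$$\tilde\Theta\big(m+\min\{n,mk\}\cdot\min\{1,k/(t+1)^2\}\big)$$

bits. For $t=0$, every such algorithm needs memory $\tilde\Omega(\sqrt{nk})$.

*Proof:* Theorems 3 and 4 give the lower bound. Theorem 1 with $\gamma=1/\log_2n$ and $\eta=n^{-c}$ gives the upper bound. For $t=0$, use $\max\{B,\nu\}\ge\sqrt{nk}$. □

**Corollary 2.** Fix $\varepsilon\in(0,1/4]$ and $\sigma\in(0,1)$ with $1/\sigma$ not an integer. Let $n$ be large, $2\le k\le n/8$, $\Delta\ge1000k^2$ and $d\log\Delta=n^{o(1)}$. Consider algorithms that choose a split size $B\ge C_5\log n$ and use at most $n^\sigma$ bits of memory with high probability. The least number of jobs that gives a constant approximation with at most $(1+\varepsilon)k$ centers, with probability 0.9, is exactly $\lfloor1/\sigma\rfloor$.

*Proof:* For $p=\lfloor1/\sigma\rfloor$ we have $1/(p+1)<\sigma$. Theorem 2 then applies with a small constant $\gamma$.

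An algorithm with $p<\lfloor1/\sigma\rfloor$ jobs has $m\ge n^{1-\sigma}$. By Theorem 4, $p\ge1$ and its load is $\Omega(n^{(1-\sigma)/p})$. This exceeds $n^\sigma$, because $p+1<1/\sigma$. □

## 7 Conclusions

This paper studies what many reducers can contribute to k-means in one MapReduce job. Under the conditions of Corollary 1, the single reducer of [1] has nearly optimal load when exactly $k$ centers are required. A small fraction of extra centers removes the dependence on $k$ and still permits a constant approximation. Under the conditions of Corollary 2, the same selection rule also attains the exact minimum number of jobs.

The results are theoretical, and we have not run experiments. Three questions remain open. The first is whether the factor $n^\gamma$ is needed for a constant ratio in high dimension. The second is whether the factor $\log^3(2+k/(t+1))$ can be made constant at the same load. The third is whether Theorem 3 extends to algorithms that succeed only with constant probability.
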